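\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[ruled]{algorithm2e}
\usepackage{amssymb,amsmath,booktabs,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{\LARGE \bf Event-triggered Approximate Byzantine Consensus\\
with Polynomially Many Package Transmissions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how often agents must transmit to reach approximate consensus in a directed network with Byzantine agents, when the bound on the delays is unknown. A transmission is one local broadcast of a package of unrestricted size. The agents know their number $n$, their own indices and their in-neighbors. We prove that if any deterministic algorithm solves the problem, then $O(n^3\log(2+M/c))$ transmissions per agent suffice, whatever the threat model, the delays and the attack. Here $c$ is the error level and $M$ is the largest magnitude of a normal initial value. The factor $n^3$ falls to $n^2$ if the graph is known, and to $fn\log n$ if, in addition, at most $f\geq1$ agents are Byzantine. The key is a new triggering rule: an agent transmits when the number of attack hypotheses that it cannot exclude has dropped by a fraction of about $1/n$. In contrast, relaying a value over all normal paths can take exponentially many transmissions. We also construct networks with locally bounded adversaries in which every deterministic algorithm needs $\Omega(n)$ transmissions per agent on average. Our packages can be exponentially large. They have polynomial size for a known graph and a fixed total number of adversaries.
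\end{abstract}

\section{Introduction}

Networked systems have to keep working when some of their agents are compromised, and resilient consensus is a basic problem of this kind in both control and computer science. The strongest adversaries are Byzantine agents, which may tell each neighbor something different \cite{dlpsw}. Mean subsequence reduced (MSR) algorithms handle them by discarding extreme values, and they succeed on sufficiently robust graphs \cite{leblanc,vtl}.

Multi-hop communication weakens the requirement on the graph \cite{su,yuan24}. With unlimited relaying and at most $f$ adversaries, the exact requirement is the 3-reach condition, for both synchronous \cite{tv} and asynchronous networks \cite{stv}. The price is communication. The asynchronous algorithm of \cite{stv} floods values over all paths, and its number of messages is in general exponential in the number $n$ of agents. For the related broadcast problem, pruning rules reduce the cost of flooding in simulations \cite{bonomi}. Efficient algorithms for directed graphs are listed as open in \cite{vt26}, even with message authentication.

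Event-triggered communication was brought to resilient consensus in \cite{wang}. Yuan and Ishii \cite{yuan22} combined it with relaying and proposed the \emph{package relay model}, in which an agent holds back what it has to relay and sends all of it together at its next event. They analyzed graphs that are $(f+1)$-strongly robust with $l$ hops, and their simulations show that packages save transmissions. Their analysis assumes that values arrive over every normal path within a bounded delay, and it uses a threshold exponentially small in the number of normal agents. It gives no bound on the number of transmissions. This leaves open whether package relays can give the full resilience of multi-hop communication at a moderate number of transmissions.

The difficulty is that the agents do not know the delay bound. If they did, they could send one package per round. Without it, an agent cannot wait for a further message, because none may come. We show that for this reason every rule that delivers a value over all normal paths can be forced to make exponentially many transmissions, however it forms its packages (Proposition~\ref{prop:exp}).

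In this paper, we prove that polynomially many transmissions nevertheless suffice in every network in which consensus is possible for a deterministic algorithm (Theorem~\ref{thm:main}). The agents must know $n$, and we count packages rather than bits. The result covers every threat model and every level of topology knowledge that includes the in-neighbors. In particular, it covers the networks of \cite{yuan22} for all $f$ and $l$, and all 3-reach networks. Given a bound on the initial spread, the agents can also decide irrevocably, as required in \cite{stv} (Theorem~\ref{thm:decide}). To our knowledge, no polynomial bound has been published for asynchronous 3-reach networks. Finally, we show that a linear number of transmissions per agent can be necessary (Theorem~\ref{thm:lower}). For threat models with polynomially many scenarios, our worst-case dependence on $n$ is therefore optimal up to a factor $\log n$.

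The new ingredient is the quantity that triggers events. Each agent counts the explanations of its observations that it has not yet excluded, and transmits when this count has dropped by a fraction of about $1/n$. Smaller news may be withheld forever. Lemma~\ref{lem:process} shows that this cannot block the network.

Several other ingredients are borrowed. One thread per candidate adversary set is used in \cite{tv,stv}, and general adversaries with partial topology knowledge are treated in \cite{pps}. Relative thresholds are standard in event-triggered control \cite{tabuada}, and dividing a slack among $n$ sites is standard in distributed monitoring \cite{cmy}. Our vote has the specification of the binary-value broadcast of \cite{mmr}. Doubling and bisection are used for approximate agreement on complete graphs in \cite{mw}.

Section~II describes the setting. Section~III presents the algorithm and the condition on the network, and Section~IV analyzes them. Section~V gives the lower bounds, Section~VI evaluates the results for standard models, and Section~VII concludes.

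\section{Preliminaries}

\subsection{Network Model}

A network is a directed graph $\cG$ without loops on the node set $\cV=\{1,\dots,n\}$. If $(j,i)$ is an edge, then $i$ receives from $j$, and $j$ is an in-neighbor of $i$. We write $\cN_i^{l-}$ for the set of nodes with a path of at most $l$ hops to $i$, and $\cG-\cF$ for the graph with the nodes of $\cF$ deleted.

\subsection{Update Rule}

Time is discrete, and node $i$ has a state $x_i[k]\in\mathbb{R}$ and a memory. When a normal node updates at time $k$, it reads the packages that have arrived, sets $x_i[k+1]$, and may send one package to all its out-neighbors. This counts as one \emph{transmission}, whatever the size of the package. At other times the state is unchanged. A receiver knows which in-neighbor sent a package, but there are no signatures. Algorithms are deterministic and may use the time $k$.

A package between normal nodes arrives after at least one and at most $\tau$ steps. Each normal node updates at least once in any $\theta$ consecutive steps. The finite numbers $\tau$ and $\theta$ depend on the execution and are unknown to the nodes.

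\subsection{Threat Model}

An adversary node is Byzantine: at any time, it may send any package, or none, to each out-neighbor separately. The following definition treats all assumptions on the adversaries and on topology knowledge together.

\begin{definition}
A \emph{scenario} $w=(\cG_w,\cA_w)$ consists of a graph and a set of adversary nodes such that the set $\cN_w=\cV\setminus\cA_w$ of normal nodes is nonempty. A \emph{model} is a nonempty set $\cW$ of scenarios together with a function $\nu_i$ for each node $i$. The value $\nu_i(\cG)$ is the \emph{view} of $i$ in $\cG$, and it determines at least the in-neighbors of $i$.
\end{definition}

Each node knows $n$, the model, its own index and its own view of the actual graph. For example, the view may be the list of in-neighbors or the topology within $l$ hops. The graph is \emph{known} if it is the same in all scenarios. We write $W=|\cW|$. Then $W\leq2^{n^2}$ always, and $W\leq2^n$ for a known graph.

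A set $\cA$ is \emph{$f$-total} if $|\cA|\leq f$. It is \emph{$f$-local in $l$ hops} if $|\cN_i^{l-}\cap\cA|\leq f$ for all $i\notin\cA$.

\subsection{Resilient Asymptotic Consensus}

Let $\underline{x}$ and $\overline{x}$ be the smallest and largest normal initial values. Put $\cS=[\underline{x},\overline{x}]$ and $M=\max\{|\underline{x}|,|\overline{x}|\}$. The nodes do not know these quantities.

\begin{definition}
An algorithm reaches \emph{resilient consensus at the error level $c>0$} in $\cW$ if every execution in every scenario $w\in\cW$, from any initial values, satisfies:
\begin{enumerate}
\item Safety: $x_i[k]\in\cS$ for all $i\in\cN_w$ and all $k$.
\item Agreement: $\limsup_{k\to\infty}|x_i[k]-x_j[k]|\leq c$ for all $i,j\in\cN_w$.
\end{enumerate}
\end{definition}

\section{Event-triggered Algorithm Design}

We first describe the triggering rule. We then define the condition on the network and assemble the algorithm.

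\subsection{Event-triggered Elimination of Hypotheses}

All communication takes place in \emph{processes}. A process has a finite nonempty set $\Omega$ of \emph{hypotheses}, known to all nodes, and each $\omega\in\Omega$ names a scenario $w(\omega)\in\cW$. Node $i$ stores the set $H_i$ of hypotheses that it has not removed and the set $\hat H_i\supseteq H_i$ of those whose removal it has not announced.

On joining the process, node $i$ sets $\hat H_i=\Omega$. It puts into $H_i$ those $\omega$ for which $i\in\cN_{w(\omega)}$ and $\nu_i(\cG_{w(\omega)})$ equals its actual view. Afterwards it removes hypotheses from $H_i$ in two ways:
\begin{itemize}
\item by a \emph{local rule}, which is specified with the process;
\item by the \emph{relay rule}: remove $\omega$ if an in-neighbor $j\in\cN_{w(\omega)}$ has announced $\omega$.
\end{itemize}
Thus a report counts against $\omega$ only if $\omega$ itself says that the sender is normal. The triggering function is
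\begin{equation}\label{eq:trigger}
g_i=|\hat H_i\setminus H_i|-\frac1n\,|H_i| .
\end{equation}
If $g_i>0$ at the end of an update, node $i$ announces the elements of $\hat H_i\setminus H_i$ and sets $\hat H_i=H_i$. A node never leaves a process. Announcements that arrive before it joins are stored until then.

\subsection{The Notion of Robust Models}

\begin{definition}\label{def:closed}
Let $w,w'\in\cW$. A nonempty set $\cZ\subseteq\cN_w\cap\cN_{w'}$ is \emph{$(w,w')$-closed} if, for every $i\in\cZ$, we have $\nu_i(\cG_w)=\nu_i(\cG_{w'})$ and all in-neighbors of $i$ in $\cN_w\cap\cN_{w'}$ belong to $\cZ$. A set is \emph{closed in $w$} if it is $(w,w')$-closed for some $w'$. The inclusion-minimal closed sets are the \emph{cores} of $w$. The model is \emph{robust} if, in every scenario, any two closed sets intersect.
\end{definition}

Intuitively, the adversaries can keep a $(w,w')$-closed set from telling $w$ and $w'$ apart. The definition is symmetric, so such a set is closed in both scenarios.

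We compare this with two known conditions. A graph is \emph{$(f+1)$-strongly robust with $l$ hops} \cite{yuan22} if the following holds for each set $\cF$ that is $f$-local in $l$ hops. Of any two disjoint nonempty subsets of $\cV\setminus\cF$, one contains a node $i$ that is the end of $f+1$ paths in $\cG-\cF$ which have at most $l$ hops, start outside that subset, and share only $i$. A graph satisfies \emph{3-reach} \cite{stv} if, for all $f$-total sets $\cF,\cF_1,\cF_2$ and all nodes $i_s\notin\cF\cup\cF_s$, some node reaches $i_s$ in $\cG-(\cF\cup\cF_s)$ for both $s=1,2$.

\begin{lemma}\label{lem:models}
The following hold for any choice of views.

(a) In a robust model, each scenario has at least one and at most $W$ cores.

(b) If every $\cG_w$ is $(f+1)$-strongly robust with $l$ hops and every $\cA_w$ is $f$-local in $l$ hops in $\cG_w$, then the model is robust.

(c) If every $\cG_w$ satisfies 3-reach and every $\cA_w$ is $f$-total, then the model is robust.
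\end{lemma}

\textit{Proof:}
(a) The set $\cN_w$ is $(w,w)$-closed, so a core exists. Two $(w,w')$-closed sets intersect, and their intersection is again $(w,w')$-closed. Hence each $w'$ contributes at most one core.

(b) Let $\cZ$ be $(w,w')$-closed. Suppose that $i\in\cZ$ is the end of $f+1$ paths in $\cG_w-\cA_w$ that start outside $\cZ$, as in the definition. On each path, the last node outside $\cZ$ lies in $\cA_{w'}$. The edges after it all point into $\cZ$, so they are also edges of $\cG_{w'}$. Thus $i\in\cN_{w'}$ has $f+1$ adversaries within $l$ hops in $w'$, which is impossible. Two disjoint closed sets would therefore violate strong robustness with $\cF=\cA_w$.

(c) A $(w,w')$-closed set contains every node that reaches one of its members in $\cG_w-(\cA_w\cup\cA_{w'})$. Apply 3-reach with $\cF=\cA_w$.
\done

\subsection{Asynchronous Event-triggered Search Algorithm}

A \emph{vote} consists of the following two processes for each $b\in\{0,1\}$. A node joins all four at once, with a bit of its own.

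\textit{Process $\mathsf P_b$.} The hypotheses are the scenarios $w'\in\cW$. Hypothesis $w'$ stands for ``the scenario is $w'$ and no normal node has the bit $b$.'' The local rule is that a node with the bit $b$ removes everything. A node \emph{supports} $b$ once its set $H_i$ in $\mathsf P_b$ is empty.

\textit{Process $\mathsf Q_b$.} The hypotheses are the pairs $(w',\cZ)$, where $\cZ$ is a core of $w'$. Such a pair names $w'$ and stands for ``the scenario is $w'$ and no node of $\cZ$ ever supports $b$.'' The local rule is that a node $i$ supporting $b$ removes all pairs with $i\in\cZ$. A node \emph{accepts} $b$ once its set $H_i$ in $\mathsf Q_b$ is empty. It may accept both bits.

The votes steer a search in a binary tree of intervals. The root is $\mathbb R$, and intervals of length $c$ are leaves. Every other interval $I$ has the pivot
\begin{equation*}
q(I)=\begin{cases}
0, & I=\mathbb R,\\
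2\alpha+c, & I=[\alpha,\infty),\\
2\beta-c, & I=(-\infty,\beta),\\
(\alpha+\beta)/2, & I=[\alpha,\beta),
\end{cases}
\end{equation*}
and the children $I^0=\{y\in I:y<q(I)\}$ and $I^1=I\setminus I^0$. Each such $I$ has its own vote, in which the bit of node $i$ is $1$ if $x_i[0]\geq q(I)$ and $0$ otherwise. Algorithm~1 gives the complete update.

\begin{algorithm}[t]
\caption{Update of normal node $i$ at time $k$}
At its first update, the node sets $I=\mathbb R$ and joins the vote of $I$.

1) \textit{Receive step.} Store the new announcements.

2) \textit{Update step.} Repeat (a) and (b) until nothing changes.

(a) Apply the local and relay rules in all processes joined so far.

(b) If $I$ is not a leaf and a bit $b$ has been accepted in its vote, replace $I$ by $I^b$, taking $b=0$ if both bits qualify. Join the vote of the new $I$ unless it is a leaf.

If both bits have been accepted in some vote, let $x_i[k+1]$ be the pivot of the one closest to the root. Otherwise, let $x_i[k+1]$ be the point of the closure of $I$ nearest to $x_i[0]$.

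3) \textit{Transmit step.} If some processes have $g_i>0$, send their announcements in one package.
\end{algorithm}

\section{Consensus Analysis}

In this section, $w$ denotes the actual scenario and $\cN=\cN_w$. We analyze one process, then one vote, and then the algorithm. Part (c) of the first lemma is the central step.

\begin{lemma}\label{lem:process}
Every process has the following properties.

(a) A normal node makes at most $1+(n+1)\ln|\Omega|$ announcements.

(b) If $w(\omega)=w$ and $\omega\notin H_i$ at some normal node $i$, then some normal node has removed $\omega$ by the local rule.

(c) Suppose that all normal nodes join, and that for every $\omega\in\Omega$, every $(w,w(\omega))$-closed set contains a node $i$ with $\omega\notin H_i$ eventually. Then eventually $H_i=\emptyset$ for all $i\in\cN$.
\end{lemma}

\textit{Proof:}
(a) By \eqref{eq:trigger}, each announcement multiplies $|\hat H_i|$ by less than $n/(n+1)$, and it requires $|\hat H_i|\geq1$ beforehand. If there are $r$ announcements, then $(1+1/n)^{r-1}\leq|\Omega|$. Now use $\ln(1+1/n)\geq1/(n+1)$.

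(b) Every normal node has $\omega\in H_i$ on joining. To remove $\omega$ by the relay rule, it needs an earlier announcement by a node of $\cN_{w(\omega)}=\cN$. Hence the first removal by a normal node uses the local rule.

(c) The sets $H_i$ and $\hat H_i$ of the normal nodes only shrink, so they are eventually constant. Consider their final values, for which $g_i\leq0$. Choose $v\in\cN$ such that $h=|H_v|$ is largest.

Take any $\omega\in H_v$ and let $\cZ=\{i\in\cN:\omega\in H_i\}$. This set contains $v$. By the initialization, its members are normal in $w(\omega)$ and have the same views there as in $w$. By assumption, $\cZ$ is not $(w,w(\omega))$-closed. So some $i\in\cZ$ has an in-neighbor $j\notin\cZ$ that is normal in both scenarios. Then $j\neq v$ and $\omega\notin H_j$. If $j$ had announced $\omega$, node $i$ would have removed it by the relay rule. Hence $\omega\in\hat H_j\setminus H_j$.

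We have shown that the sets $\hat H_j\setminus H_j$ with $j\in\cN\setminus\{v\}$ cover $H_v$. Therefore
\begin{equation*}
h\leq\sum_{j\in\cN\setminus\{v\}}|\hat H_j\setminus H_j|
\leq\sum_{j\in\cN\setminus\{v\}}\frac{|H_j|}{n}\leq\frac{n-1}{n}\,h ,
\end{equation*}
and $h=0$.
\done

The argument works because every normal node, including every relay, is due to finish. What any node withholds is then small compared with what the least informed node lacks.

\begin{lemma}\label{lem:vote}
In a robust model, every vote has the following properties.

(a) If a normal node accepts $b$, then some normal node has joined with the bit $b$.

(b) If all normal nodes join, then eventually they all have the same nonempty set of accepted bits.

(c) A normal node makes at most $4+6(n+1)\ln W$ announcements.
\end{lemma}

\textit{Proof:}
Call $b$ \emph{pervasive} if every closed set of $w$ contains a node that eventually supports $b$.

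Suppose that a normal node accepts $b$. It has removed $(w,\cZ)$ for every core $\cZ$ of $w$. By Lemma~\ref{lem:process}(b), every core contains a node supporting $b$, so $b$ is pervasive. Such a node is normal and has removed $w$ in $\mathsf P_b$. A second use of Lemma~\ref{lem:process}(b) gives (a).

Now let all normal nodes join, and let $b$ be pervasive. Lemma~\ref{lem:process}(c) applies to $\mathsf P_b$, so all normal nodes eventually support $b$. Consider a hypothesis $(w',\cZ)$ of $\mathsf Q_b$. Every $(w,w')$-closed set is closed in $w'$ and hence meets $\cZ$, by robustness. A common node is normal, supports $b$, and removes $(w',\cZ)$. So Lemma~\ref{lem:process}(c) applies to $\mathsf Q_b$, and all normal nodes accept $b$.

Thus each normal node eventually accepts exactly the pervasive bits. If neither bit were pervasive, one closed set would consist of nodes with the bit $1$ and another of nodes with the bit $0$. These sets would be disjoint. This proves (b).

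Finally, $\mathsf P_b$ has $W$ hypotheses, and $\mathsf Q_b$ has at most $W^2$ by Lemma~\ref{lem:models}(a). So (c) follows from Lemma~\ref{lem:process}(a).
\done

We can now state the main result.

\begin{theorem}\label{thm:main}
Consider a model $\cW$ on $n$ nodes and an error level $c>0$. Some deterministic algorithm reaches resilient consensus in $\cW$ if and only if $\cW$ is robust. In that case Algorithm~1 does so, and in every execution each normal node makes at most
\begin{equation}\label{eq:T}
T=\bigl(4+6(n+1)\ln W\bigr)\bigl(2+2\log_2(1+M/c)\bigr)
\end{equation}
transmissions in total. Moreover, the normal states are eventually constant, and there are at most $(nT+1)(\tau+\theta)$ times at which two of them differ by more than $c$.
\end{theorem}

\textit{Proof:}
\textit{(Necessity)} We use a standard indistinguishability argument \cite{flm}. Suppose that $\cZ_0$ and $\cZ_1$ are disjoint and that $\cZ_b$ is $(w,w_b)$-closed. We build executions $E$, $E_0$, $E_1$ in the scenarios $w$, $w_0$, $w_1$, all with $\tau=\theta=1$. In $E_b$, all normal nodes start at $2cb$. In $E$, the nodes of $\cZ_1$ start at $2c$ and all others at $0$.

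An in-neighbor $j\notin\cZ_b$ of a node $i\in\cZ_b$ is an adversary in at least one of $E$ and $E_b$. If it is an adversary in exactly one, it sends to $i$ there what it sends at the same time as a normal node in the other. Adversaries send nothing else. As $\cZ_0\cap\cZ_1=\emptyset$, this defines the three executions together by induction on time.

By the same induction, each node of $\cZ_b$ has the same history in $E$ and $E_b$. Safety in $E_b$ keeps its state at $2cb$. So agreement fails in $E$.

\textit{(Sufficiency)} We first prove safety. By Lemma~\ref{lem:vote}(a), a normal node accepts $1$ in the vote of $I$ only if $q(I)\leq\overline{x}$, and accepts $0$ only if $q(I)>\underline{x}$. A pivot for which both bits are accepted is therefore in $\cS$. Also, the ends $\alpha<\beta$, possibly infinite, of every interval entered by a normal node satisfy
\begin{equation}\label{eq:ends}
\alpha\leq\overline{x},\qquad \beta>\underline{x}.
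\end{equation}
If $x_i[0]<\alpha$, the point of its closure nearest to $x_i[0]$ is $\alpha\in[x_i[0],\overline{x}]$. If $x_i[0]>\beta$, it is $\beta\in[\underline{x},x_i[0]]$. Otherwise it is $x_i[0]$. So all normal states lie in $\cS$.

Next we count the votes that a normal node joins. After the root, it passes through unbounded intervals whose finite ends have magnitudes $(2^j-1)c$ for $j=0,\dots,J$. By \eqref{eq:ends}, $J\leq\log_2(1+M/c)$. It may then enter an interval of length $2^Jc$, from which $J$ votes lead to a leaf. So it joins at most $2J+2$ votes. In particular, the loop in step 2 ends. Each transmission contains an announcement, so Lemma~\ref{lem:vote}(c) gives \eqref{eq:T}.

For agreement, note that all normal nodes join the vote of the root. Suppose that they all join the vote of $I$. By Lemma~\ref{lem:vote}(b), either they all accept only one and the same bit $b$ there and enter $I^b$, or they all accept both bits. Follow this common path from the root. If it comes to a vote in which both bits are accepted, all normal states eventually equal the pivot of the first such vote, whatever happens further down. Otherwise it comes to a leaf. Then the normal states are eventually constant and lie in one closed interval of length $c$.

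Finally, let $k\geq\tau+\theta$ and suppose that no normal node transmits at the times $k-\tau-\theta,\dots,k-1$. Then, before time $k$, each normal node has updated and has read all packages sent to it by normal nodes. Modify the execution so that the adversaries send only the packages that were read before time $k$. This leaves the states at time $k$ unchanged. Since every update applies the rules exhaustively, nothing changes afterwards. Agreement in the modified execution shows that the states at time $k$ are within $c$ of each other. There are at most $nT$ normal transmissions, so this argument covers all but $(nT+1)(\tau+\theta)$ values of $k$.
\done

The bound \eqref{eq:T} involves neither the delays nor the attack. In particular, the adversaries cannot keep the normal nodes transmitting. Since the necessity proof uses only $\tau=\theta=1$, Algorithm~1 works in every model in which a deterministic synchronous algorithm with unlimited communication does.

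In Algorithm~1, a node need not know that its state is final. The formulation of \cite{dlpsw,stv} asks for an irrevocable output. We obtain it by strengthening the vote in the manner of crusader agreement \cite{dolev} and using a midpoint rule \cite{cfn}.

\begin{theorem}\label{thm:decide}
Let $\cW$ be robust, and let the nodes know a number $\Delta\geq\max\{c,\overline{x}-\underline{x}\}$. There is an algorithm in which every normal node irrevocably outputs a value in $\cS$, and these values differ by at most $c$. Each normal node makes $O\bigl(n(n+\log W)\log(2\Delta/c)\bigr)$ transmissions, including those after its output.
\end{theorem}

\textit{Proof:}
Add to a vote two processes $\mathsf R_0$ and $\mathsf R_1$. Their hypotheses are the pairs $(w',Y)$, naming $w'$, in which $Y\subseteq\cN_{w'}$ meets every closed set of $w'$. There are at most $2^nW$ of them. Let $X_b$ be the set of normal nodes whose first accepted bit is $b$, with ties broken toward $0$. The local rule of $\mathsf R_b$ is that $i\in X_b$, on accepting $b$, removes all pairs with $i\in Y$. Node $i$ \emph{finishes} the vote as soon as it has accepted both bits, or has accepted some $b$ and has $H_i=\emptyset$ in $\mathsf R_b$. Let $B_i$ be the set of bits it has accepted by then. It continues to run all six processes.

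Suppose that all normal nodes join. Then they all finish. Indeed, by Lemma~\ref{lem:vote}(b), either all accept both bits, or $X_b=\cN$ for some $b$. In the second case Lemma~\ref{lem:process}(c) applies to $\mathsf R_b$, because for every hypothesis $(w',Y)$, every $(w,w')$-closed set meets $Y$.

Moreover, $B_i\cap B_j\neq\emptyset$ for all $i,j\in\cN$. To see this, let $B_i=\{b\}$, so that $i$ has emptied its set in $\mathsf R_b$. Then $X_b$ contains a closed set of $w$. Otherwise $(w,\cN\setminus X_b)$ would be a hypothesis that no normal node removes by the local rule, contrary to Lemma~\ref{lem:process}(b). By robustness, the disjoint sets $X_0$ and $X_1$ cannot both contain a closed set.

The algorithm proceeds in rounds $r=0,1,\dots$, starting with $y_i=x_i[0]$. Assume that all normal nodes enter round $r$ with values $y_i\in\cS$ that differ by at most $D=(3/4)^r\Delta$. Put $\delta=D/2$. The round has ten votes, indexed by $s=0,\dots,9$. Node $i$ takes a point $q_{is}\in\delta(s+10\mathbb Z)$ nearest to $y_i$, and its bit in vote $s$ is $1$ exactly when $y_i\geq q_{is}$. Call $s$ \emph{near} for $i$ if $|q_{is}-y_i|\leq D$. In that case $q_{js}=q_{is}$ for all $j\in\cN$, since $|q_{is}-y_j|\leq2D$ and the candidate points are $5D$ apart.

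After finishing the ten votes with sets $B_{is}$, node $i$ computes
\begin{align*}
\overline y_i&=\max\bigl(\{y_i\}\cup\{q_{is}:s\text{ near},\ 1\in B_{is}\}\bigr),\\
\underline y_i&=\min\bigl(\{y_i\}\cup\{q_{is}:s\text{ near},\ 0\in B_{is}\}\bigr),
\end{align*}
and enters the next round with $y_i^+=(\overline y_i+\underline y_i)/2$. By Lemma~\ref{lem:vote}(a), $\overline y_i$ and $\underline y_i$ lie in the convex hull of the normal values $y_j$.

If $\underline y_j-\overline y_i>\delta$, then a point of some $\delta(s+10\mathbb Z)$ lies strictly between $\overline y_i$ and $\underline y_j$. It lies in that hull, so it equals $q_{is}=q_{js}$, and $s$ is near for both nodes. This forces $B_{is}=\{0\}$ and $B_{js}=\{1\}$, which is impossible. Hence
\begin{equation*}
y_j^+-y_i^+=\frac{(\overline y_j-\underline y_i)+(\underline y_j-\overline y_i)}{2}\leq\frac{D+\delta}{2}=\frac{3D}{4}.
\end{equation*}
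The nodes output their values after $\lceil\log_{4/3}(\Delta/c)\rceil$ rounds. Each round has sixty processes, and Lemma~\ref{lem:process}(a) gives the count.
\done

\section{Lower Bounds on the Amount of Transmissions}

\subsection{Relaying over All Normal Paths}

In the usual form of relaying \cite{su,stv,yuan22}, a message is a value together with the path it has traveled. A normal node forwards only messages that it has received, and it adds itself to their paths. Call a relay rule \emph{exhaustive} if, in every execution, the value of a normal source eventually arrives over every path of at most $l$ hops that consists of normal nodes. The rule may time and fill its packages in any way. The schedule below resembles the worst case of the asynchronous Bellman--Ford algorithm \cite{lynch}.

\begin{proposition}\label{prop:exp}
Consider the complete graph with $n\geq3f+2$ under the $f$-total model, and let $l\geq2f+1$. Every exhaustive relay rule has an execution without adversaries in which some node makes at least $2^f$ transmissions to relay a single value.
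\end{proposition}

\textit{Proof:}
Choose distinct nodes $v_0,\dots,v_{f+1}$ and $u_s^0,u_s^1$ for $s=1,\dots,f$, where $v_0$ is the source. For $h\in\{0,1\}^f$, let
\begin{equation*}
\pi_h=(v_0,u_1^{h_1},v_1,\dots,u_f^{h_f},v_f,v_{f+1}).
\end{equation*}
All nodes follow the rule and update at every step. The execution has one phase for each $h$, in lexicographic order. During phase $h$, the packages of the $f$ nodes $u_s^{1-h_s}$ are held back, and all other pending packages are delivered as early as possible. The phase ends when $v_f$ transmits the message traveling along $\pi_h$.

If that message reaches $v_s$ during phase $h'$, then $(h'_1,\dots,h'_s)\geq(h_1,\dots,h_s)$ lexicographically. This follows by induction on $s$: it reached $v_{s-1}$ in a phase no later than $h'$, and its delivery to $v_s$ requires $h'_s=h_s$. Hence $v_f$ cannot transmit it before phase $h$.

If phase $h$ never ended, we would have an admissible execution in which the $f$ nodes held back are adversaries and the value never arrives over the normal path $\pi_h$. So each of the $2^f$ phases ends with its own transmission by $v_f$. Afterwards we deliver all packages as early as possible, so that $\tau$ is finite.
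\done

\subsection{Arbitrary Algorithms}

We next show that the factor $n$ in \eqref{eq:T} cannot be removed in general. We need many long routes that no short schedule of transmissions serves together. Eppstein \cite{eppstein} studied the analogous question for non-adaptive shortest path relaxation. His bound loses a logarithmic factor on sparse graphs, so we use a different construction.

\begin{lemma}\label{lem:tours}
There is a constant $d$ such that the following holds for infinitely many $m$. Some directed graph $\mathcal D$ with $m$ vertices, all of in- and out-degree $d$, has $K=2m+1$ Euler tours, written as sequences of $L=dm$ arcs, such that every sequence containing all of them as subsequences is longer than $L\lfloor m/64\rfloor$.
\end{lemma}

\textit{Proof:}
Fix $d\geq2^{14}$ such that $d-1$ is a prime congruent to $1$ modulo $4$. By \cite{lps}, there are arbitrarily large connected simple $d$-regular graphs whose adjacency matrix $A$ has all eigenvalues but one bounded in absolute value by $2\sqrt{d-1}\leq d/64$. Obtain $\mathcal D$ by replacing each edge with two opposite arcs.

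By the BEST theorem \cite{best}, the number of Euler tours with a fixed first arc is $((d-1)!)^m$ times the number of spanning arborescences with a fixed root. Since $(d-1)!\geq(d/e)^d/d\geq(d/4)^d$, there are at least $(d/4)^L$ such tours. Each is determined by the heads of its arcs.

Fix vertex sets $X_1,\dots,X_L$ of size at most $m/64$. A tour \emph{fits} them if there are indices $s_1\leq\dots\leq s_L$ such that, for all $i$, the head of its $i$th arc lies in $X_{s_i}$. There are at most $4^L$ index sequences. Fix one, and let $\Pi_i$ be the coordinate projection onto $X_{s_i}$. We use the standard estimate for walks in expanders. The matrix $A$ is $(d/m)\mathbf 1\mathbf 1^{\!\top}$ plus a matrix of norm at most $d/64$, so $\|\Pi_iA\Pi_{i+1}\|\leq d/32$. The number of possible sequences of heads is therefore at most
\begin{equation*}
\mathbf 1^{\!\top}\Pi_1A\Pi_2\cdots A\Pi_L\mathbf 1\leq m(d/32)^{L-1}.
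\end{equation*}
So the fraction of tours that fit is at most
\begin{equation*}
\frac{4^Lm(d/32)^{L-1}}{(d/4)^L}\leq m2^{-L}\leq2^{-L/2}.
\end{equation*}

Draw $K$ tours independently and uniformly. There are at most $2^{mL}$ choices of $(X_1,\dots,X_L)$. The probability that all $K$ tours fit a common choice is at most $2^{mL-KL/2}<1$. Fix tours for which this does not happen.

A sequence of at most $L\lfloor m/64\rfloor$ arcs splits into $L$ consecutive blocks of at most $m/64$ arcs. Every tour that is a subsequence fits the sets of heads of these blocks. So one of the $K$ tours is not a subsequence.
\done

\begin{theorem}\label{thm:lower}
There is a constant $\gamma>0$ such that, for infinitely many $n$, some graph $\cG$ on $n$ nodes has the following properties.

(a) The model with the known graph $\cG$ and all adversary sets that are $1$-local in one hop is robust.

(b) It has a submodel $\cW_0$ of at most $n$ scenarios in which every deterministic algorithm reaching resilient consensus at the error level $c$ has an execution with at least $\gamma n^2$ normal transmissions. This execution has one silent adversary, initial values in $\{0,2c\}$, and $\tau=\theta=1$, although the nodes do not know these bounds.
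\end{theorem}

\textit{Proof:}
Take $\mathcal D$ and the tours from Lemma~\ref{lem:tours}. The arcs of $\mathcal D$ form a set $U$ of nodes of $\cG$. Add nodes $r$ and $t$. The \emph{links} are the pairs $(u,u')$ of consecutive arcs of $\mathcal D$ and the pairs $(r,u)$ and $(u,t)$ for $u\in U$. Tour $j$ defines a set $\Lambda_j$ of links that forms a path from $r$ through all of $U$ to $t$. The remaining nodes and all edges of $\cG$ are as follows.
\begin{itemize}
\item For each link $e=(u,u')$, there are nodes $p_e,p'_e,o_e$, with edges $u\to p_e\to p'_e\to u'$ and $p_e\to o_e$.
\item There is a path $z_1\to\dots\to z_K\to t$, and there is an edge $z_j\to o_e$ whenever $e\in\Lambda_j$.
\item There are a node $a$ and a set $\cC$ of four nodes with all edges among them. Each node of $\cC$ has edges to $r$ and $z_1$.
\item The nodes $a$ and $t$ have edges to all other nodes outside $\cC$.
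\item Every node except $a$ and the $p_e$ has an edge to $a$.
\end{itemize}
There are $(d^2+2d)m$ links, so $n=\Theta(m)$. We identify a scenario with its adversary set.

(a) Let $\cZ$ be $(\cF,\cF')$-closed. We claim that $\cZ$ meets $\cC$. It suffices to find, for $v\in\cZ\setminus\cC$, a path from $\cC$ to $v$ that avoids $\cF\cup\cF'$.

If $a\notin\cF\cup\cF'$, then each of the two sets has at most one node in $\cC$, by locality at $a$. There is then such a path through $a$.

Otherwise let $a\in\cF$, by symmetry. A node outside $\cF\cup\cC$ has $a$ as an in-neighbor, so it has no other in-neighbor in $\cF$. Going backward from $v$, we see that every path in $\cG-\{a\}$ that ends at $v$ and has only its first node in $\cC$ avoids $\cF$. It remains to find such a path avoiding $\cF'$. If $a\in\cF'$, any such path does, for the same reason. If $a\notin\cF'$, then by locality at $a$, the set $\cF'$ has at most one member other than nodes $p_e$. There are three cases.
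\begin{itemize}
\item This member is $t$. Locality at the nodes $o_e$ gives $\cF'=\{t\}$, and all nodes of $\cG-\{a,t\}$ are reachable from $\cC$ in that graph.
\item It is some $z_j$. Locality at $o_e$ gives $p_e\notin\cF'$ for all $e\in\Lambda_j$. We go from $\cC$ to $r$, along $\Lambda_j$ to $t$, and then to $v$.
\item Neither $t$ nor any $z_j$ is in $\cF'$. We go from $\cC\setminus\cF'$ through $z_1,\dots,z_K,t$ to $v$.
\end{itemize}
In the last two cases we stop on first reaching $v$. This proves the claim.

By locality at a node of $\cZ\cap\cC$, each of $\cF$ and $\cF'$ has at most one node in $\cC$. By closedness, $\cZ\supseteq\cC\setminus(\cF\cup\cF')$. An $(\cF,\cF')$-closed set and an $(\cF,\cF'')$-closed set thus both contain the nonempty set $\cC\setminus(\cF\cup\cF'\cup\cF'')$.

(b) Let $\cW_0$ consist of $\{a\}$ and the sets
\begin{equation*}
\cF_j=\{z_j\}\cup\{p_e:e\notin\Lambda_j\},\qquad j=1,\dots,K.
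\end{equation*}
The members of $\cF_j$ have pairwise disjoint sets of out-neighbors, so $\cF_j$ is $1$-local.

Let $E$ be the execution with $\tau=\theta=1$ in which $a$ is a silent adversary, the nodes of $\cC$ start at $2c$, and all others start at $0$. No edge enters $\cC$, so its nodes behave as if all nodes had started at $2c$. By safety they stay at $2c$. By agreement, $x_t[k^*]\neq0$ for some $k^*$.

Fix $j$. A \emph{chain} to a node $v$ is a path $(v_0,\dots,v_s=v)$ from $\cC$ that avoids $\cF_j\cup\{a\}$, together with times $k_0<\dots<k_{s-1}$ at which $v_0,\dots,v_{s-1}$ transmit in $E$. Put $\kappa(v)=0$ for $v\in\cC\cup\{a\}$. For any other $v\notin\cF_j$, let $\kappa(v)$ be the least value of $k_{s-1}+1$ over all chains to $v$, or $\infty$ if there is none. If $u\notin\cF_j$ transmits in $E$ at a time $k\geq\kappa(u)$, then $\kappa(v)\leq k+1$ for all out-neighbors $v\notin\cF_j$ of $u$.

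Define an execution $E_j$ with the adversary set $\cF_j$. All normal nodes start at $0$ and update at every step. The adversaries send what they sent in $E$, with unit delays. A package sent by a normal node $u$ at time $k$ arrives at time $k+1$ if $k<\kappa(u)$, and at time $\max\{k+1,k^*\}$ otherwise. These delays are bounded.

We show by induction on $k$ that a node $v\notin\cF_j$ has the same history in $E$ and $E_j$ up to time $k$ whenever $k<\min\{\kappa(v),k^*\}$. Such a node starts at $0$ in both executions. Consider an in-neighbor $u$ of $v$ and a time $k'<k$. If $u\in\cF_j$ or $k'<\kappa(u)$, then $u$ sends the same at time $k'$ in both executions, with unit delay. Otherwise $u$ sends nothing at time $k'$ in $E$, since $\kappa(v)>k'+1$, and what it sends then in $E_j$ has not yet arrived. This completes the induction.

If $\kappa(t)=\infty$, then $x_t[k^*]\neq0$ also in $E_j$, which violates safety. So there is a chain to $t$. The nodes $o_e$ have edges only to $a$, and the path through the nodes $z_1,\dots,z_K$ is cut at $z_j$. Hence the chain follows $\Lambda_j$ and visits $U$ in the order of tour $j$.

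This holds for every $j$. The chronological list of the transmissions by nodes of $U$ in $E$ thus contains all $K$ tours as subsequences. By Lemma~\ref{lem:tours}, its length exceeds $dm\lfloor m/64\rfloor=\Omega(n^2)$.
\done

A submodel of a robust model is robust. So Algorithm~1 makes $O(n^2\log n)$ transmissions in total in $\cW_0$ for these initial values, which is within a factor $O(\log n)$ of the lower bound. The coefficient $1/n$ in \eqref{eq:trigger} is nearly the largest possible for the same reason. With a coefficient $\sigma\in(0,1]$, a node would make $O(\sigma^{-1}\log n)$ transmissions there, so correctness requires $\sigma=O((\log n)/n)$.

\section{Examples}

Table~\ref{tab} evaluates Theorem~\ref{thm:main} for the standard settings, using Lemma~\ref{lem:models} and $W\leq(n+1)^f$ in the first row. The last row contains the networks of \cite{yuan22}. Its bound does not depend on $f$ or $l$, although the number of $l$-hop paths can be exponential in $l$.

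\begin{table}[t]\scriptsize
\caption{Transmissions per normal node, in units of $\log(2+M/c)$}
\label{tab}
\centering
\renewcommand\arraystretch{1.4}
\begin{tabular}{llc}
\toprule
Threat model and network & Nodes know & Bound\\
\midrule
$f$-total ($f\geq1$), 3-reach & the graph & $O(fn\log n)$\\
Any robust model & the graph & $O(n^2)$\\
$f$-total, 3-reach & in-neighbors & $O(n^3)$\\
$f$-local, $(f+1)$-strongly robust, $l$ hops & in-neighbors & $O(n^3)$\\
\bottomrule
\end{tabular}
\end{table}

For a numerical instance, take any known 3-reach graph with $n=100$ and $f=3$. Then $W=166{,}751$, and Lemma~\ref{lem:vote}(c) allows at most $7{,}290$ transmissions per node and vote under any delays and any attack. Two nodes of such a graph can be joined by more than $98!$ paths.

These bounds say nothing about package size or local computation. An announcement of Algorithm~1 is a process label and a mask of at most $W^2$ bits. In the first row with $f$ fixed, this size is polynomial in $n$, and the cores can be found by reachability computations in polynomial time. In the other rows, both costs can be exponential.

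\section{Conclusion}

We have shown that package relays, triggered by the number of remaining attack hypotheses, reach approximate Byzantine consensus with polynomially many transmissions whenever a deterministic algorithm can reach it at all. The nodes need to know $n$ but no bound on the delays. Relaying over all normal paths cannot achieve this, and some networks require linearly many transmissions per node on average.

Some gaps remain. For known graphs under the $1$-local model and fixed $M/c$, the worst-case cost per node lies between $\Omega(n)$ and $O(n^2)$. We have proved no lower bound for arbitrary algorithms under the $f$-total model. It would also be useful to know in which models the packages can be made short while their number stays polynomial.

\end{document}
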